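# Exact uncertainty propagation through ReLU networks: Sharp lower bounds on formula size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional lower bounds on exact formulas for the output moments of a ReLU network with Gaussian input. For one hidden layer of $p$ units, the variance formula of Thompson and McCrory evaluates $p(p-1)/2$ bivariate Gaussian integrals. We show that generically not one evaluation can be saved. Once a single second-layer unit is added, formulas for the mean need size at least $2^{p-1}$, even if they may use Gaussian integrals of any dimension, nested arbitrarily with elementary functions. This is tight up to a factor $O(p^2)$.

## 1 Introduction

An exact formula for the output moments of a trained model is free of sampling error, and it can be inspected and reproduced. Thompson and McCrory [1] give such formulas for a multi-layer perceptron (MLP) with one hidden ReLU layer and Gaussian input. Their mean uses one univariate Gaussian integral per hidden unit, and their variance uses one bivariate integral per pair of units. They leave open the computational cost of the approach and its extension to more layers.

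Here we ask how short *any* formula of this kind can be. Gaussian integrals satisfy many identities, so one might hope to merge the pairwise terms in the variance. For deeper networks, one might hope for a few integrals whose dimension is comparable to the number of units. We show that the number of bivariate integrals in [1] is exactly optimal, and that two hidden layers force exponential size. Both results hold for individual networks in general position.

The second result is not a consequence of computational hardness. We exhibit a network whose mean needs exact formulas of exponential size, although formulas of size $O(p^2)$ approximate it to any accuracy.

### 1.1 Paper structure

Section 2 discusses earlier work, and Section 3 defines the networks and the permitted formulas. The lower bounds are stated in Section 4 and the approximation example in Section 5. Section 6 concludes. All proofs are in the appendices.

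## 2 Related work

The formulas of [1] build on the moment calculations in [2, 3] and replace the infinite series of [4]. Kuang and Lin [5] give exact single-layer formulas for further activations and for residual layers. For deep networks, the methods in [4, 5, 6] are approximate. We know of no earlier lower bound on the number or total dimension of the Gaussian integrals in an exact formula.

It is noted in [5] that exact moments of general networks are #P-hard. This does not exclude a short formula in high-dimensional Gaussian integrals, since rescaled integrals of that kind converge to polytope volumes, which are themselves #P-hard [7].

The closest result in spirit is that of Shamos and Yuval [8], who showed that the mean distance between $p$ points in the plane requires $p(p-1)/2$ square roots. They count the sheets of a Riemann surface. The functions considered here are single-valued, so a different invariant is needed.

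Our proof uses several existing ideas. The differential equations in Appendix A are a form of Plackett's identity [9], developed into systems in [10, 11]. Lemma 1 uses the relations of Varchenko and Gelfand [12]. Lemma 6 is the connection-form argument behind the Ax–Schanuel theorems of Ax [13] and Blázquez-Sanz, Casale, Freitag and Nagloo [14]; see also [15]. Lemma 4 is a pole count in the tradition of Liouville and Rosenlicht [16], and Lemma 5 is related to independence criteria for iterated integrals [17]. The new step is Lemma 7, which lets us show that prescribed quantities must occur among the *arguments* of the integrals in any formula.

## 3 Network architectures and formulas

As in [1], the input $V\in\mathbb R^m$ is mapped to $W=A^TV+c\in\mathbb R^p$ and then to $X=W_+$. We assume $p\ge2$. With one hidden layer, the output is
$$Y=\beta^TX+d.\tag{1}$$
With two hidden layers, it is
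$$Y=\beta^TU_++d,\qquad U=B^TX+b\in\mathbb R^n.\tag{2}$$

Fix the network, a vector $\lambda$ and a positive definite matrix $\Lambda$, and let
$$V\sim\mathcal N(\lambda,t^{-2}\Lambda),\qquad t>0.$$
We only ask a formula to give the moment as a function of $t$ on some interval. A formula for general Gaussian input restricts to one of this kind, so our lower bounds apply to it too.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $\Phi_k(x;R)=\mathbb P(Z_1\le x_1,\dots,Z_k\le x_k)$, where $Z\sim\mathcal N(0,R)$ and $R$ is a correlation matrix, possibly singular.

**Definition.** A *formula* for $f$ is a finite sequence $y_1=t,y_2,\dots$ of complex-valued analytic functions on an open interval $I\subset(0,\infty)$, ending with $f$. Each $y_i$ with $i>1$ is obtained in one of three ways.

1. It is algebraic over $\mathbb C(y_1,\dots,y_{i-1})$.
2. It is $\exp(y_j)$, a branch of $\log y_j$, or $\Phi^{-1}(y_j)$, for some $j<i$. In the last case $y_j$ takes values in $(0,1)$.
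3. It is $\Phi_k(x;R)$, where the entries of $x$ and $R$ are earlier, real-valued members of the sequence. This is a *call of dimension $k$*.

The *size* of the formula is the sum of the dimensions of its calls of dimension at least two.

Thus arbitrary constants, algebraic and elementary functions, $\Phi$ and $\Phi^{-1}$ are all free. Results may be reused, and calls may be nested. A finite procedure that branches on signs follows one branch on some subinterval, so it is also covered.

We also allow Owen's function
$$T(h,a)=\Phi_2\big(h,0;\,a/\sqrt{1+a^2}\big)-\tfrac12\Phi(h),\tag{3}$$
regarded as a bivariate call with one threshold equal to zero. A value of $\Phi_2$ with nonzero thresholds can be obtained from two values of $T$ and free operations [18].

## 4 Lower bounds for analytical uncertainty propagation

Put $\mu=A^T\lambda+c$, $\Sigma=A^T\Lambda A$, $\sigma_i^2=\Sigma_{ii}$ and $\rho_{ij}=\Sigma_{ij}/(\sigma_i\sigma_j)$. Following [1], let
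$$\omega_{ij}=\frac{\mu_i/\sigma_i-\rho_{ij}\,\mu_j/\sigma_j}{\sqrt{1-\rho_{ij}^2}}.$$

**Theorem 1.** *Let $Y$ be given by (1), with $\beta_i\ne0$, $\sigma_i>0$ and $|\rho_{ij}|<1$ for $i\neq j$. Suppose that the $p^2$ numbers $\mu_i^2/\sigma_i^2$ and $\omega_{ij}^2$ $(i\ne j)$ are positive and distinct. Then the dimensions $k_1,k_2,\dots$ of the calls in any formula for $\operatorname{Var}Y$ satisfy*
$$\sum_g\binom{k_g}{2}\ \ge\ \binom p2 .$$
*If the calls of dimension at least two consist of $N_2$ calls to $\Phi_2$ and $N_T$ calls to $T$, then*
$$2N_2+N_T\ge p(p-1).$$

The formula of [1] attains both bounds. By Lemma 8, the hypothesis on the $p^2$ numbers holds for almost every $(\lambda,\Lambda)$ when the hyperplanes $\{W_i=0\}$ are pairwise non-parallel and have distinct pairwise intersections. For example, the experiment in [1] has two inputs and twelve hidden units. For a generic network of that shape, the minimum is exactly 66 evaluations of $\Phi_2$, or exactly 132 of $T$.

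For two hidden layers, call unit $l$ *switching* if $U_l$ takes both signs as the input ranges over $\mathbb R^m$.

**Theorem 2.** *Let $Y$ be given by (2), where $A$ has rank $p$ and all entries of $B$, $b$ and $\beta$ are nonzero. Suppose that, for each $i$, the ratios $B_{il}/b_l$ $(l=1,\dots,n)$ are distinct. Let $n_*$ be the number of switching units. For almost every $(\lambda,\Lambda)$, the least size of a formula for $\mathbb EY$ lies between*
$$n_*\,2^{p-1}\qquad\text{and}\qquad n_*\,(p+1)^2\,2^p .$$

The dimensions of the calls are unrestricted. The proof also applies unchanged if a call of dimension $k$ may return the probability of any Boolean combination of its $k$ inequalities.

Both lower bounds come from the same mechanism. A corner at which two boundaries of linear regions meet determines two distances, from $\lambda$ to one boundary and from there to the corner. We show that some call must have two thresholds that encode these distances. Theorem 1 follows by counting ordered pairs of thresholds, and Theorem 2 by counting single thresholds.

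## 5 Exact and approximate expressions compared

Let $A$ have rank $p$, and consider the network with $p+1$ hidden units
$$Y=\big(1-X_1-\dots-X_p\big)_+ .\tag{4}$$
By Theorem 2, for almost every $(\lambda,\Lambda)$ its mean has no formula of size less than $2^{p-1}$. For $p=30$ this exceeds $5\times10^8$. Approximation is much cheaper.

**Theorem 3.** *Let $Y$ be given by (4) and let $\varepsilon>0$. There is a linear combination of $p$ values of $\Phi_{2p+1}$, with constant coefficients and arguments algebraic in the mean and covariance of $W$, that is within $\varepsilon$ of $\mathbb EY$ for every Gaussian input.*

The size $p(2p+1)$ does not depend on $\varepsilon$. Hence Theorem 2 cannot be extended to any positive error tolerance in this model.

## 6 Conclusions

Within the class of formulas in Section 3, the variance formula of [1] generically uses the least possible number of bivariate integrals, and it has no polynomial-size extension to two hidden layers. In the setting of Theorem 2, enumerating the first-layer activation patterns is optimal up to a factor $O(p^2)$.

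These are bounds on exact formulas, and they do not bound the running time of numerical methods. We have not closed the factor $O(p^2)$, or determined the optimal size when the first layer is wider than the input.

## Appendix A. Differential equations for Gaussian integrals

Let $L_1,\dots,L_k$ be nonconstant affine functions, and put $\chi_j=\mathbf 1\{L_j\ge0\}$ and $\chi_K=\prod_{j\in K}\chi_j$. Call $K$ *independent* if the linear parts of the $L_j$, $j\in K$, are linearly independent.

**Lemma 1.** *Off the hyperplanes $\{L_j=0\}$, every Boolean function of $\chi_1,\dots,\chi_k$ equals $\sum_K\kappa_K\chi_K$, with integer coefficients and only independent sets $K$.*

*Proof.* The function is an integer combination of monomials $\chi_K$. If $K$ is dependent, there are a nonempty $J\subseteq K$ and nonzero $\alpha_j$ such that $\sum_{j\in J}\alpha_jL_j$ is a nonnegative constant. The terms cannot all be negative, so
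$$\prod_{\alpha_j<0}\chi_j\prod_{\alpha_j>0}(1-\chi_j)=0$$
off the hyperplanes. This expresses $\chi_J$, and hence $\chi_K$, through monomials of lower degree. Induct on the degree. ∎

Now consider a call $\Phi_k(x(t);R(t))$. Shrink $I$ so that each principal minor of $R$ vanishes everywhere or nowhere. Let $\mathcal K$ be the family of sets $K$, including $\emptyset$, for which $R_{KK}$ is nonsingular.

For $J\in\mathcal K$, put $q_J=x_J^TR_{JJ}^{-1}x_J$. Let $x_{j|J}$ and $\rho_{ij|J}$ be the standardised thresholds and the correlations conditional on $Z_J=x_J$. Then
$$q_{J\cup\{j\}}-q_J=x_{j|J}^2.\tag{5}$$
The *block* of the call is the matrix indexed by $\mathcal K$ with entries
$$G_{J,K}=(2\pi)^{-|J|/2}e^{-q_J/2}P_{J,K},\qquad P_{J,K}=\mathbb P(Z_{K\setminus J}\le x_{K\setminus J}\mid Z_J=x_J)$$
for $J\subseteq K$, and $G_{J,K}=0$ otherwise. It is analytic, triangular and invertible.

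For each $t$, Lemma 1 gives integers $\kappa_K$ with
$$\Phi_k(x;R)=\sum_{K\in\mathcal K}\kappa_K\,G_{\emptyset,K}.\tag{6}$$
Some choice of integers works for uncountably many $t$, and hence on all of $I$ by analyticity.

Let $\mathbb K$ be the fraction field of the complex-valued analytic functions on $I$. Let $\mathrm{Der}$ be the $\mathbb K$-vector space of all $\mathbb C$-linear derivations of $\mathbb K$, with no continuity required. It contains $\partial=\mathrm d/\mathrm dt$. We use two standard facts in characteristic zero: derivations extend to larger fields, and a derivation that kills a subfield kills everything algebraic over it. A *form* is a $\mathbb K$-linear map $\mathrm{Der}\to\mathbb K$, and $\mathrm du$ denotes the form $D\mapsto Du$.

Define a matrix $\Omega$ of forms, indexed by $\mathcal K$, whose only nonzero entries are
$$\Omega_{J,J}=-\tfrac12\,\mathrm dq_J,\qquad \Omega_{J,J\cup\{j\}}=\mathrm dx_{j|J},\qquad \Omega_{J,J\cup\{i,j\}}=\frac{\mathrm d\rho_{ij|J}}{\sqrt{1-\rho_{ij|J}^2}}.\tag{7}$$
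The last entry is $-\mathrm i\,\mathrm dz/z$, where $z=\sqrt{1-\rho_{ij|J}^2}+\mathrm i\rho_{ij|J}$.

**Lemma 2.** *We have $\partial G=\Omega(\partial)G$. For all $D,D'\in\mathrm{Der}$,*
$$D\,\Omega(D')-D'\,\Omega(D)=\Omega([D,D']),\qquad[\Omega(D),\Omega(D')]=0.\tag{8}$$

*Proof.* The first identity in (8) holds for each form $\mathrm du$ and $\mathrm dz/z$, and so for $\Omega$.

In the other two identities, entry $(J,K)$ involves only subsets of $K$. We may therefore assume that $R$ is positive definite. Regard the thresholds and correlations temporarily as independent real variables $s_1,s_2,\dots$.

Plackett's identity [9] states that $\partial\Phi_k/\partial R_{ij}=\partial^2\Phi_k/\partial x_i\partial x_j$ for $i\neq j$. Now $P_{J,K}$ is $\Phi_{|K\setminus J|}$ evaluated at the conditional thresholds and correlations. Its derivatives with respect to $x_{j|J}$ and $\rho_{ij|J}$ are therefore
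$$\frac{e^{-(q_{J\cup\{j\}}-q_J)/2}}{\sqrt{2\pi}}P_{J\cup\{j\},K}\qquad\text{and}\qquad\frac{e^{-(q_{J\cup\{i,j\}}-q_J)/2}}{2\pi\sqrt{1-\rho_{ij|J}^2}}P_{J\cup\{i,j\},K}.$$
Hence $\partial G/\partial s_l=\Omega_lG$, where $\Omega_l$ is (7) evaluated on $\partial/\partial s_l$. Since mixed partial derivatives agree and $G$ is invertible, the matrices $\Omega_l$ commute.

The functions in (7) are built from the $s_l$ by arithmetic and square roots of positive quantities. Every derivation obeys the chain rule for these operations. After substituting $s_l=s_l(t)$, we thus have $\Omega(D)=\sum_l(Ds_l)\Omega_l$, and both remaining identities follow. ∎

A fixed polyhedron $C=\{L_1\ge0,\dots,L_k\ge0\}\subseteq\mathbb R^m$ also has a block. Write $V=\lambda+t^{-1}\Lambda^{1/2}\xi$ with $\xi$ standard normal. Then $L_j(V)\ge0$ reads $Z_j\le th_j$, where $h_j$ and the correlations of $Z$ are constant. For independent $J$, put $E_J=\bigcap_{j\in J}\{L_j=0\}$, with $E_\emptyset=\mathbb R^m$. Measuring distance in the inner product given by $\Lambda^{-1}$, we have
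$$q_J=t^2\operatorname{dist}(\lambda,E_J)^2,\qquad x_{j|J}=t\,h_{j|J}\tag{9}$$
for constants $h_{j|J}$.

**Lemma 3.** *For a polynomial $P$ and an independent set $K$,*
$$\mathbb E[P(V)\chi_K(V)]=\sum_{J\subseteq K}r_{J,K}(t)\,G_{J,K},$$
*where $r_{J,K}\in\mathbb R[t,t^{-1}]$ and $r_{\emptyset,K}=\mathbb EP(V)$.*

*Proof.* We prove this for every polynomial $P$ in $\xi$ with coefficients in $\mathbb R[t,t^{-1}]$, by induction on $|K|$. The case $K=\emptyset$ is immediate.

By the Hermite recurrence, $P-\mathbb EP=\sum_l(\xi_lP_l-\partial P_l/\partial\xi_l)$ for polynomials $P_l$ of the same kind. The divergence theorem turns $\mathbb E[(P-\mathbb EP)\chi_K]$ into a sum over $j\in K$ of terms
$$\phi(th_j)\,\mathbb E[\tilde P_j\,\chi_{K\setminus\{j\}}\mid Z_j=th_j],$$
with $\tilde P_j$ again of the same kind. Apply the induction hypothesis within the hyperplane $Z_j=th_j$. Multiplication by $\phi(th_j)$ turns entry $(J,K\setminus\{j\})$ of the conditional block into $G_{J\cup\{j\},K}$. ∎

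## Appendix B. Construction of a derivation

Call a square matrix $\Omega$ of forms *admissible*, with *potentials* $q_i\in\mathbb K$, if:

- it is upper triangular for some ordering of the indices;
- $\Omega_{ii}=-\frac12\mathrm dq_i$;
- each $\Omega_{ij}$ with $i\neq j$ is a $\mathbb C$-linear combination of forms $\mathrm dz/z$ and of forms $\mathrm du$ with $u^2=q_j-q_i$.

The matrix (7) is admissible by (5). We also allow $1\times1$ *exponential blocks*, with $G=e^u$, $\Omega=\mathrm du$ and potential $-2u$.

From now on, $G$ and $\Omega$ denote the block-diagonal sums of any finite collection of blocks. They satisfy Lemma 2, and $\Omega$ is admissible. The *weight* of position $(i,j)$ is the class of $q_j-q_i$ in the additive group $\mathbb K/\mathbb C$. A matrix is *homogeneous* if all its nonzero entries are in positions of one weight.

**Lemma 4.** *Let $v,q,u_i,z_j\in\mathbb K$ satisfy $u_i^2-q\in\mathbb C$ and*
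$$\mathrm dv=\tfrac12v\,\mathrm dq+\sum_ic_i\,\mathrm du_i+\sum_jc_j'\,\frac{\mathrm dz_j}{z_j},\qquad c_i,c_j'\in\mathbb C.$$
*Then $v\in\mathbb C$. If $q\notin\mathbb C$, then $v=0$.*

*Proof.* We may assume that $q$ and $v$ are not both constant. Let $s_1=q$ if $q\notin\mathbb C$, and $s_1=v$ otherwise. Complete $s_1$ to a transcendence basis $s_1,\dots,s_r$ of the field $F$ generated over $\mathbb C$ by the elements in the statement. Let $F_0$ be the algebraic closure of $\mathbb C(s_2,\dots,s_r)$ in an algebraic closure of $F$. Evaluating the identity on an extension of $\partial/\partial s_1$ shows that it holds between rational differentials on the smooth projective curve over $F_0$ with function field $F_0F$.

At a point where $q$ is finite, so are the $u_i$. If $v$ had a pole of order $o\ge1$ there, the left side would have a pole of order $o+1$ and the right side one of order at most $o$. So $v$ is finite at such points. If $q\in\mathbb C$, this contradicts the fact that $v=s_1$ is nonconstant on the curve.

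Otherwise $q$ has poles. Consider one of order $e\ge1$. If $v$ does not vanish there, let $o\ge0$ be its pole order. Then $v\,\mathrm dq$ has pole order $o+e+1$, while every other term has pole order at most $\max(o+1,e/2+1)$. This is impossible. Thus $v$ has no poles and has a zero, so $v=0$. ∎

**Lemma 5.** *Let $\mathcal S$ be a $\mathbb K$-linear space of matrices that is stable under $M\mapsto DM-[\Omega(D),M]$ for every $D\in\mathrm{Der}$. Then $\mathcal S$ has a basis of homogeneous matrices with entries in $\mathbb C$.*

*Proof.* Admissibility is preserved by the dual $-\Omega^T$, which negates potentials. It is also preserved by tensor products $\Omega\otimes1+1\otimes\Omega'$ and by exterior powers, which add potentials. Indeed, each nonzero off-diagonal entry of the new matrix is, up to sign, an old entry with the same potential difference.

Hence the matrix $\tilde\Omega$ induced by $[\Omega,\cdot]$ on the exterior power of degree $\dim\mathcal S$ is admissible, with potentials $\tilde q_i$, say. The exterior product $v$ of a basis of $\mathcal S$ spans a stable line. Scale $v$ so that its last nonzero coordinate $v_l$ is $1$. Then $\mathrm dv-\tilde\Omega v=\alpha v$ for some form $\alpha$. Row $l$ gives $\alpha=\frac12\mathrm d\tilde q_l$, so row $i<l$ reads
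$$\mathrm dv_i=\tfrac12v_i\,\mathrm d(\tilde q_l-\tilde q_i)+\sum_{j>i}\tilde\Omega_{ij}v_j .$$

We claim that each $v_i$ is constant, and is zero unless $\tilde q_l-\tilde q_i\in\mathbb C$. If this holds for all $j>i$, then Lemma 4 applies to the displayed equation with $q=\tilde q_l-\tilde q_i$. The claim follows by downward induction.

Finally, take the reduced echelon basis of $\mathcal S$. Each nonzero non-pivot entry is, up to sign, a ratio of two coordinates of $v$ whose index sets differ by exchanging that position with the pivot. The entry is therefore constant, and its position has the same weight as the pivot. ∎

Fix $t_0\in I$, put $\hat G=G\,G(t_0)^{-1}$, and define $\theta(D)$ by
$$D\hat G=\Omega(D)\hat G+\hat G\,\theta(D).\tag{10}$$
The map $\theta$ is $\mathbb K$-linear, and $\theta(\partial)=0$. For a space $\mathfrak s$ of constant matrices, write $\mathbb K\mathfrak s$ for its span over $\mathbb K$.

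**Lemma 6.** *There is a Lie algebra $\mathfrak g$ of constant matrices with $\theta(\mathrm{Der})=\mathbb K\mathfrak g$.*

*Proof.* Computing $[D,D']\hat G$ from (10) and using (8) gives
$$\theta([D,D'])=D\theta(D')-D'\theta(D)+[\theta(D),\theta(D')].\tag{11}$$
Taking $D=\partial$ shows that $\theta(\mathrm{Der})$ is stable under $\partial$. The derivative of a member of its reduced echelon basis lies in the space and vanishes at every pivot, so it is zero. Thus the space is spanned by the set $\mathfrak g$ of its constant elements. By (11), $\mathfrak g$ is closed under commutators. ∎

For $a>0$, let $N_a$ have entry $x_{j|J}$ at every position $(J,J\cup\{j\})$, in every block, for which $x_{j|J}^2-at^2$ is constant. Its other entries are zero. Put $M_a=\partial N_a$.

**Lemma 7.** *For any $a,a'>0$ there is $D\in\mathrm{Der}$ with $Dt=0$ and*
$$DG=\big(\Omega(D)+[M_a,M_{a'}]\big)G.\tag{12}$$

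*Proof.* First let $\mathfrak s$ be any space of constant matrices with $[\mathfrak g,\mathfrak s]\subseteq\mathfrak s$. For $\zeta\in\mathfrak s$, equation (10) gives
$$D(\hat G\zeta\hat G^{-1})-[\Omega(D),\hat G\zeta\hat G^{-1}]=\hat G[\theta(D),\zeta]\hat G^{-1}.$$
So Lemma 5 applies to $\hat G(\mathbb K\mathfrak s)\hat G^{-1}$. This space equals $\mathbb K\mathfrak s'$ for some $\mathfrak s'$ spanned by constant homogeneous matrices. Evaluating $\hat G\zeta\hat G^{-1}$ at $t_0$ gives $\mathfrak s\subseteq\mathfrak s'$, and the dimensions agree. Consequently $\mathfrak s$ is spanned by homogeneous matrices, and
$$\hat G(\mathbb K\mathfrak s)\hat G^{-1}=\mathbb K\mathfrak s,\qquad[\Omega(D),\mathfrak s]\subseteq\mathbb K\mathfrak s\quad\text{for all }D.\tag{13}$$
In particular, these statements hold for $\mathfrak s=\mathfrak g$.

Choose a $\mathbb C$-linear map $\ell:\mathbb K\to\mathbb C$ with $\ell(1)=0$ and $\ell(t^2)=1$, and let $Q=\operatorname{diag}(\ell(q_i))$. If $\zeta$ is homogeneous of weight $w$, then $[\zeta,Q]=\ell(w)\zeta$. Hence $[\mathfrak g,Q]\subseteq\mathfrak g$, and (13) also applies to $\mathfrak s=\mathfrak g+\mathbb CQ$. It gives
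$$[\Omega(D),Q]\in\mathbb K\mathfrak g+\mathbb KQ .$$
Take the component whose weight $w$ is the class of $at^2$. Since $Q$ has weight zero and $\ell(w)=a\ne0$, the weight-$w$ part $\Omega_w$ of $\Omega$ satisfies $\Omega_w(D)\in\mathbb K\mathfrak g$ for all $D$.

By (5) and (7), $\Omega_w$ is $\mathrm dN_a$ plus a matrix of constant multiples of forms $\mathrm dz/z$. Let $\psi$ be any linear functional on matrices that has constant coefficients and vanishes on $\mathfrak g$. Then $\psi(\Omega_w)=0$, so $\mathrm d\psi(N_a)$ is a $\mathbb C$-linear combination of forms $\mathrm dz/z$. Lemma 4 with $q=0$ shows that $\psi(N_a)$ is constant, so $\psi(M_a)=0$. Thus $M_a\in\mathbb K\mathfrak g$, and likewise $M_{a'}\in\mathbb K\mathfrak g$.

By Lemma 6 and (13), $\hat G^{-1}[M_a,M_{a'}]\hat G=\theta(D)$ for some $D$. Replacing $D$ by $D-(Dt)\partial$ makes $Dt=0$ without changing $\theta(D)$. Now (12) follows from (10). ∎

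## Appendix C. Proofs of Theorems 1 and 2

Consider a function given almost everywhere by a finite sum
$$F=\sum_\alpha P_\alpha\mathbf 1_{C_\alpha},\tag{14}$$
where each $P_\alpha$ is a polynomial and each $C_\alpha$ is specified by a list of inequalities $L_j\ge0$ with $L_j$ affine and nonconstant.

A *step* of term $\alpha$ is a pair of affine subspaces $(E_J,E_{J\cup\{j\}})$, where $j\notin J$ and $J\cup\{j\}$ is independent. The *length* of a step $(E,E')$ is
$$\operatorname{dist}(\lambda,E')^2-\operatorname{dist}(\lambda,E)^2.$$
By (5) and (9), this equals $h_{j|J}^2$. Call $(\lambda,\Lambda)$ *separating* if the lengths of all steps of all terms are positive, and distinct pairs of subspaces have distinct lengths.

**Lemma 8.** *Almost every $(\lambda,\Lambda)$ is separating.*

*Proof.* Let $\nu$ be a normal to $E'$ within $E$, and let $\Pi$ be the hyperplane through $E'$ perpendicular to $\nu$. By Pythagoras' theorem, the length of $(E,E')$ is $\operatorname{dist}(\lambda,\Pi)^2$. This is a nonzero rational function of $(\lambda,\Lambda)$. It suffices to show that this function determines the step.

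For fixed $\Lambda$, its zero set is $\Pi$. As $\Lambda$ varies, $\Pi$ ranges over all hyperplanes that contain $E'$ but not $E$. Their intersection is $E'$. Any one $\Lambda$ and its $\Pi$ then determine $E=E'+\mathbb R\nu$. ∎

An *exposed corner* is a step $(H,E)$, with $H$ a hyperplane, such that:

- it is a step of exactly one term $\alpha$, and $P_\alpha(\lambda)\ne0$;
- at some point of $E$, exactly two inequalities of $C_\alpha$ are equalities and the rest hold strictly.

**Lemma 9.** *Suppose that $(\lambda,\Lambda)$ is separating and $(H,E)$ is an exposed corner. Let $a$ and $a'$ be the lengths of $(\mathbb R^m,H)$ and $(H,E)$. Every formula for $f(t)=\mathbb EF(V)$ has a call with indices $i\neq j$, $\{i,j\}\in\mathcal K$, such that*
$$(x_i^2,\ x_{j|i}^2)=(at^2,\ a't^2)\quad\text{or}\quad(a't^2,\ at^2)\tag{15}$$
*up to additive constants.*

*Proof.* Form $G$ from the following blocks:

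- the block of each call in the formula;
- an exponential block $e^u$ for each operation $\exp$ or $\log$, where $u$ is respectively its argument or its value;
- the block of $\Phi_1(u)$ for each operation $\Phi^{-1}$ with value $u$;
- the block of each polyhedron $C_\alpha$.

Let $D$ be given by Lemma 7, and write $\Delta=[M_a,M_{a'}]$.

*First we show that $Df\neq0$.* On the polyhedron blocks, $\Omega(D)=0$ because $Dt=0$. Let $\alpha$ be the term containing the corner, and let $i,j$ index its two equalities, with $H=\{L_i=0\}$.

By separation, $M_{a'}$ vanishes on all other polyhedron blocks. On block $\alpha$, the only nonzero entry of $M_a$ is $h_i$ at $(\emptyset,\{i\})$, and the only nonzero entry of $M_{a'}$ is $h_{j|i}$ at $(\{i\},\{i,j\})$. So, on the polyhedron blocks, $\Delta$ has the single nonzero entry $h_ih_{j|i}$, at position $(\emptyset,\{i,j\})$ of block $\alpha$.

Expand $f$ by Lemmas 1 and 3, with $\mathbf 1_{C_\alpha}=\sum_K\kappa_K\chi_K$. Equation (12) gives
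$$Df=h_ih_{j|i}\;\mathbb EP_\alpha(V)\sum_K\kappa_KG_{\{i,j\},K}.\tag{16}$$
Take a point of $E$ on no other hyperplane of $C_\alpha$; almost every point of $E$ qualifies. The alternating sum of the expansion of $\mathbf 1_{C_\alpha}$ over the four adjacent regions gives, at that point,
$$\prod_{l\ne i,j}\chi_l=\sum_{K\supseteq\{i,j\}}\kappa_K\,\chi_{K\setminus\{i,j\}}.$$
The sum in (16) is therefore $(2\pi)^{-1}e^{-(a+a')t^2/2}\,\mathbb P(V\in C_\alpha\mid V\in E)$. It is positive because $C_\alpha\cap E$ has nonempty interior in $E$. Also, $\mathbb EP_\alpha(V)$ is a polynomial in $1/t$ with constant term $P_\alpha(\lambda)\neq0$. Hence $Df\ne0$.

*Now suppose that no call satisfies (15).* Then row $\emptyset$ of $\Delta$ vanishes in the block of every call. We show by induction that $D$ kills every member of the formula. It kills $t$, and algebraic operations preserve this property.

On blocks of order one or two, $\Delta=0$, since $M_a$ and $M_{a'}$ are strictly upper triangular. There (12) gives $De^u=e^uDu$ or $D\Phi(u)=\phi(u)Du$. As $e^u$ and $\phi(u)$ are nonzero, this deals with $\exp$, $\log$ and $\Phi^{-1}$.

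Finally, if $D$ kills the arguments of a call, then $\Omega(D)=0$ on its block. By (12), $D$ kills row $\emptyset$ of the block, and by (6) it kills the value of the call. Thus $Df=0$, a contradiction. ∎

**Lemma 10.** *If $(\lambda,\Lambda)$ is separating, the dimensions $k_g$ of the calls in any formula for $\mathbb EF(V)$ satisfy*
$$\sum_gk_g(k_g-1)\ge\#\{\text{exposed corners}\},\tag{17}$$
$$\sum_{g:\,k_g\ge2}k_g\ge\#\{H:\text{ some }(H,E)\text{ is an exposed corner}\}.\tag{18}$$
*In (17), each call to $T$ may be counted as 1 instead of 2.*

*Proof.* Assign to each exposed corner a call and an ordered pair $(i,j)$ as in Lemma 9. The call and the pair determine $\{a,a'\}$, and hence the corner. This gives (17). The call and the index $i$ alone determine one of $a$ and $a'$, and either length determines $H$. This gives (18). In a call to $T$, the zero threshold cannot be $x_i$ in (15), so only one ordered pair is available. ∎

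**Proof of Theorem 1.** By Lemma 3, $\mathbb EY$ needs only free operations. So a formula for $\operatorname{Var}Y$ yields one for $\mathbb EY^2$ with the same calls of dimension at least two. We have
$$Y^2=d^2+\sum_i(2d\beta_iW_i+\beta_i^2W_i^2)\mathbf 1\{W_i\ge0\}+\sum_{i<j}2\beta_i\beta_jW_iW_j\,\mathbf 1\{W_i\ge0,\,W_j\ge0\}.$$
Put $H_i=\{W_i=0\}$. The steps are $(\mathbb R^m,H_i)$, of length $\mu_i^2/\sigma_i^2$, and $(H_i,H_i\cap H_j)$, of length $\omega_{ji}^2$. By hypothesis, $(\lambda,\Lambda)$ is separating and the $p(p-1)$ steps of the second kind are distinct. Each is an exposed corner, because $\beta_i\beta_j\mu_i\mu_j\ne0$. Both claims follow from Lemma 10. ∎

**Proof of Theorem 2.** For $S\subseteq\{1,\dots,p\}$, put $L_{l,S}=b_l+\sum_{i\in S}B_{il}W_i$ and
$$C_{l,S}=\{W_i\ge0\ (i\in S),\ \ -W_i\ge0\ (i\notin S),\ \ L_{l,S}\ge0\}.$$
Almost everywhere,
$$Y=d+\sum_{l,S}\beta_lL_{l,S}\mathbf 1_{C_{l,S}}.$$
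For $S=\emptyset$, we omit the constant inequality if $b_l>0$ and omit the term if $b_l<0$. This is a representation (14), and by Lemma 8 we may assume that $(\lambda,\Lambda)$ is separating.

*Lower bound.* Since $A$ has rank $p$, the vector $W$ ranges over all of $\mathbb R^p$. The assumptions on $B$ and $b$ imply that the hyperplanes $H_{l,S}=\{L_{l,S}=0\}$, $S\neq\emptyset$, differ from each other and from every $\{W_i=0\}$. So each occurs in only one term. Separation gives $L_{l,S}(\lambda)\ne0$.

If unit $l$ is switching, then $B_{il}b_l<0$ for some $i$. Fix this $i$ and any $j\ne i$, and let $S$ be any set containing $i$. Set $W_j=0$, give the coordinates other than $i,j$ small nonzero values with the signs prescribed by $S$, and solve $L_{l,S}=0$ for $W_i$. The solution is close to $-b_l/B_{il}>0$. At the resulting point exactly two inequalities of $C_{l,S}$ are equalities, they are independent, and the rest hold strictly.

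Thus $(H_{l,S},\,H_{l,S}\cap\{W_j=0\})$ is an exposed corner. There are $n_*2^{p-1}$ such hyperplanes, and (18) gives the lower bound.

*Upper bound.* A non-switching unit outputs $0$ or $U_l$ identically, so its mean is free. A switching unit contributes at most $2^p$ terms $L\mathbf 1_C$ for which $C$ has nonempty interior. Each $C$ is given by at most $p+1$ inequalities with distinct hyperplanes. The divergence theorem gives constants $\gamma_j$ with
$$\mathbb E[L(V)\mathbf 1_C(V)]=L(\lambda)\,\mathbb P(V\in C)+t^{-1}\sum_j\gamma_j\,\phi(th_j)\,\mathbb P(V\in C\mid L_j(V)=0).$$
This uses one call of dimension at most $p+1$ and at most $p+1$ calls of dimension at most $p$. Its size is at most $(p+1)^2$. ∎

## Appendix D. Proof of Theorem 3

Let $\xi\in\mathbb R^p$ be standard normal and independent of $W$. For $\tau>0$ and $1\le s\le2$, define
$$\Psi_\tau(s)=(2\pi\tau^2)^{p/2}\;\mathbb P\Big(\tau\xi_i\ge0\text{ and }\tau\xi_i\ge W_i\text{ for all }i,\ \ \tau\sum_i\xi_i\le s\Big).$$
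This is a constant multiple of one value of $\Phi_{2p+1}$, with arguments algebraic in the mean and covariance of $W$.

Conditioning on $W$, we integrate $e^{-|u|^2/(2\tau^2)}$ over the simplex $\{u:u_i\ge X_i,\ \sum_iu_i\le s\}$. This simplex has volume $(s-\sum_iX_i)_+^p/p!$, and $|u|\le s$ on it. Putting $\Psi(s)=\mathbb E(s-\sum_iX_i)_+^p/p!$, we obtain
$$|\Psi_\tau(s)-\Psi(s)|\le\frac{2^{p+1}}{\tau^2\,p!}.$$

The derivative $\Psi^{(p-1)}(s)=\mathbb E(s-\sum_iX_i)_+$ is 1-Lipschitz and equals $\mathbb EY$ at $s=1$. Let $0<\delta\le1/(p-1)$. The forward difference quotient of $\Psi$ at $1$, of order $p-1$ and step $\delta$, is an average of $\Psi^{(p-1)}$ over $[1,1+(p-1)\delta]$. Therefore
$$\left|\mathbb EY-\delta^{1-p}\sum_{j=0}^{p-1}(-1)^{p-1-j}\binom{p-1}{j}\Psi_\tau(1+j\delta)\right|\le(p-1)\delta+\Big(\frac2\delta\Big)^{p-1}\frac{2^{p+1}}{\tau^2\,p!}.$$
The right side does not depend on the input distribution. Choose $\delta$ small and then $\tau$ large. ∎

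## References

[1] A. Thompson and M. McCrory. Uncertainty propagation through trained multi-layer perceptrons: Exact analytical results. arXiv:2601.16830, 2026.

[2] B. J. Frey and G. E. Hinton. Variational learning in nonlinear Gaussian belief networks. *Neural Computation* 11, 1999.

[3] R. Kan and C. Robotti. On moments of folded and truncated multivariate normal distributions. *J. Comput. Graph. Statist.* 26, 2017.

[4] O. Wright, Y. Nakahira and J. M. F. Moura. An analytic solution to covariance propagation in neural networks. *AISTATS*, 2024.

[5] S. Kuang and X. Lin. Exact Gaussian moment matching for residual networks: a second-order method. arXiv:2601.22307, 2026.

[6] W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton and P. Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.

[7] M. E. Dyer and A. M. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM J. Comput.* 17, 1988.

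[8] M. I. Shamos and G. Yuval. Lower bounds from complex function theory. *FOCS*, 1976.

[9] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika* 41, 1954.

[10] T. Koyama and A. Takemura. Calculation of orthant probabilities by the holonomic gradient method. arXiv:1211.6822.

[11] T. Koyama. Holonomic modules associated with multivariate normal probabilities of polyhedra. arXiv:1311.6905.

[12] A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.* 21, 1987.

[13] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

[14] D. Blázquez-Sanz, G. Casale, J. Freitag and J. Nagloo. A differential approach to Ax-Schanuel, I. arXiv:2102.03384.

[15] P. Kowalski. The exponential connection and Schanuel's conjecture for power series. arXiv:2612.50980.

[16] M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.* 65, 1976.

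[17] M. Deneufchâtel, G. H. E. Duchamp, V. Hoang Ngoc Minh and A. I. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. *Algebraic Informatics (CAI)*, 2011.

[18] D. B. Owen. Tables for computing bivariate normal probabilities. *Ann. Math. Statist.* 27, 1956.
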